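# MemSweep: Approximating the Optimal Irreversible Memory Policy via Nested Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that compresses its memory irreversibly must decide what to keep before it knows what will matter. We ask how much forecasting it needs to compete with the optimal non-anticipating policy, which follows its own memory trajectory. We assume an exogenous interaction with a known, arbitrarily correlated law, fixed footprints, and monotone utilities with diminishing returns. A first-order forecast predicts future utilities, a second-order forecast predicts future first-order forecasts, and so on.

Let $H$ be the raw size of a refresh window divided by the target occupancy. With forecasts of order $d$, the optimal worst-case approximation ratio is $H^{1/(d+1)}$, up to a factor $O(d+1)$. For sufficiently small items, order $O(\varepsilon^{-2}\log(H/\varepsilon))$ achieves a $1-1/e-\varepsilon$ fraction of the optimum, and a $1-\varepsilon$ fraction when utilities are additive. These orders do not otherwise depend on the horizon. For small items and bounded utilities, quasi-polynomially many calls to a conditional simulator give the same fractions up to a small additive error. Without diminishing returns, a constant ratio can require order nearly linear in the horizon, even when $H=2$.

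## 1 Introduction

Long-horizon agents accumulate more history than their context can hold, so they summarize and delete as they go. Zong et al. (2026) model this as online allocation with several representation levels, a hard capacity and a long-run occupancy target. Their reference objective is the best non-anticipating policy. They show that regret against hindsight with its own memory trajectory can be linear. They then analyze their algorithm, MemPrice, against a comparator confined to the states that MemPrice itself reached.

That comparison does not charge an allocator for deleting something that later becomes valuable, and it leaves the reference objective open. A natural remedy is to predict future relevance. Even perfect predictions of this kind are insufficient, because the cost of keeping an item depends on when the agent will learn whether it is needed. Backward induction accounts for this timing, but it nests one forecast inside another for every round of the window.

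We show that logarithmically many levels of nesting suffice. Our algorithm, MemSweep, repeatedly inflates a retention plan and trims it in a forward sweep. Each trimming step is a priced knapsack whose scores vanish on discarded detail. An optimal choice on the current state is therefore optimal against every state, including the one the comparator reached. Our contributions are:

- **The trade-off between forecasting and utility.** Under diminishing returns, we determine the exponent of the approximation ratio at every forecast order. Current utilities give ratio $\Theta(H)$, the full conditional law of future utilities gives $\Theta(\sqrt H)$, and second-order forecasts give $\Theta(H^{1/3})$.
- **A guarantee for the reference objective.** For small items, logarithmic order gives $1-\varepsilon$ of the optimum with additive utilities, and $1-1/e-\varepsilon$ when memories can be redundant. Forecast errors do not compound, so bounded utilities admit a simulation-based implementation.
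- **A limit.** If memories can be complements, no order bounded in terms of $H$ gives a constant ratio.

**Relation to prior work.** The closest methods use shallow nested simulation for optimal stopping (Chen & Goldberg, 2018), sparse stochastic packing (Cetin et al., 2025) and convex multistage programs (Zhang & Jaillet, 2025). Here an item can enter the capacity constraint of every round in its window, the objective can be submodular, and the guarantee is multiplicative. Appendix A gives details and credits the techniques we use.

## 2 Problem Formulation

**Interaction and refresh.** The transcript generates a filtration $(\mathcal F_t)_{t\le T}$ on a finite probability space, whose size enters none of our bounds. The interaction is *exogenous*: allocations do not change its law.

Rounds are grouped into refresh windows of length at most $L$. Items arrive at fixed rounds and expire when their window ends. Empty items are allowed, and a context rebuilt from the raw archive counts as a new item. Let $\mathcal R_t$ list, in arrival order, the items that have arrived in the current window by round $t$.

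**Memory representation choices.** Item $i$ has levels $0$ (deleted) through $m$ (raw). Its footprints $0=s_i^{(0)}\le\dots\le s_i^{(m)}$ are revealed on arrival and then stay fixed. With hard capacity $B$, an allocation $a\in\{0,\dots,m\}^{\mathcal R_t}$ has occupancy $g_t(a)=\sum_i s_i^{(a_i)}/B$. The utility function $U_t$ is $\mathcal F_t$-measurable and nondecreasing, with $U_t(0)=0$.

**Agent memory allocation.** A policy chooses $a_t$ from $\mathcal F_t$ and an independent random seed, and never raises an item's level. For a target $\alpha\in(0,1]$, the reference objective is

$$
\mathrm{OPT}=\max\ \mathbb E\sum_{t=1}^T U_t(a_t)
\quad\text{s.t.}\quad g_t(a_t)\le1\ \ \forall t,\qquad
\mathbb E\sum_{t=1}^T g_t(a_t)\le\alpha T. \tag{1}
$$

Two parameters describe the sizes. Every raw footprint is at most $\delta B$, where $\delta\le1$. The raw footprints in any window sum to at most $H\alpha B$, where $H\ge1$ is the *overload*.

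**Forecast order.** Let $\mathcal G^0_t$ be generated by the footprints and utility functions revealed by round $t$, including those of deleted items. Define

$$
\mathcal G^{k+1}_t=\sigma\big(\mathbb E[Z\mid\mathcal F_s]\ :\ s\le t,\ Z\text{ is }\mathcal G^k_T\text{-measurable}\big).
$$

An oracle of order $k+1$ thus reads the whole transcript so far and reports the exact conditional law of all order-$k$ information. Note that $\mathcal G^k_t\subseteq\mathcal G^{k+1}_t\subseteq\mathcal F_t$.

Let $\mathrm{OPT}_d$ be the value of (1) over policies that use only $\mathcal G^d_t$ and a seed. These policies may know the law and use unlimited computation. MemPrice with exact current utilities has order $0$. Rules based on predicted future relevance have order $1$. Each step of policy improvement with exact action values adds at most one order.

## 3 Algorithm

**Retention plans.** A *layer* $e=(i,j)$ is the detail that separates level $j$ of item $i$ from level $j-1$. Its size and gain are

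$$
\sigma_e=\big(s_i^{(j)}-s_i^{(j-1)}\big)/B,\qquad
\Delta_eU_t(a)=U_t(j,a_{-i})-U_t(j-1,a_{-i}).
$$

Define

$$
P_t=\{u:\ 1\ge u_{i,1}\ge\dots\ge u_{i,m}\ge0\ \ \forall i\in\mathcal R_t,\quad \sigma\cdot u\le1\}.
$$

A *plan* is an adapted sequence $x_t\in P_t$ in which each retention probability $x_{e,t}$ is nonincreasing in $t$.

Give each item an independent uniform number $\xi_i\in(0,1)$, and let $X(u)_i=|\{j:\xi_i\le u_{i,j}\}|$. Put $F_t(u)=\mathbb E_\xi U_t(X(u))$. This function is affine in each item's coordinates, and

$$
\partial_eF_t(u)=\mathbb E_\xi\,\Delta_eU_t(X(u))\ge0 .
$$

The value and occupancy of a plan are $F(x)=\mathbb E\sum_tF_t(x_t)$ and $G(x)=\mathbb E\sum_t\sigma\cdot x_t$. The constant plan $1/H$ has $G\le\alpha T$.

**Forecast-based scores.** Fix $\rho>1$ and $\beta\in(0,1/2]$, and set $\gamma=\beta/H$. A sweep takes a plan $x^-\ge\gamma$, adapted weights $v\ge0$ and a price $\lambda\ge0$. It inflates the old plan to $y=\rho x^-$ and requests the forecasts

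$$
f_{e,t}(q)=\mathbb E\Big[\sum_{\tau\ge t}v_{e,\tau}\mathbf 1\{y_{e,\tau}>q\}\ \Big|\ \mathcal F_t\Big], \tag{2}
$$

where $\tau$ ranges over the rest of the window.

The sweep builds a new plan $x$ forward in time. At round $t$, the available amount of layer $e$ is $c_{e,t}=\min\{y_{e,t},x_{e,t-1}\}$, with $x_{e,t-1}=\infty$ on arrival. Its marginal score at retention probability $q$ is

$$
b_{e,t}(q)=\int_{\min\{q,c_{e,t}\}}^{c_{e,t}}f_{e,t}(w)\,\frac{dw}{w}.
$$

**Price-aware joint allocation.** Using a fixed tie-breaking rule, the sweep solves the concave knapsack

$$
x_t\in\arg\max\Big\{\sum_e\int_\gamma^{u_e}b_{e,t}(q)\,dq-\lambda\,\sigma\cdot u\ :\ u\in P_t,\ \gamma\le u\le c_t\Big\}. \tag{3}
$$

**Price calibration.** If $\lambda=0$ gives $G(x)\le\alpha T$, we keep that plan. Otherwise, comparing with $u\equiv\gamma$ in (3) shows that a sufficiently large price gives $G(x)\le\alpha T$. For any tolerance $\zeta>0$, bisection then finds prices $\lambda'<\lambda''\le\lambda'+\zeta$ whose plans satisfy $G(x')>\alpha T\ge G(x'')$. We take the convex combination of these plans with occupancy exactly $\alpha T$.

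**Algorithm 1: MemSweep of order $d$.**

1. Set $K=d+1$, $x^0\equiv\gamma$ and $z^0\equiv0$. Write $z^k=(x^0+\dots+x^{k-1})/K$.
2. For $k=1,\dots,d$, obtain $x^k$ by a calibrated sweep from $x^{k-1}$ with weights $v^k_t=\nabla F_t(z^k_t)$.
3. Round $z^K$ to a policy. For small items, give each item the desired level $X((1-\varepsilon)z^K_t)_i$. Admit an arriving item if the desired occupancy of earlier items is at most $1-\delta$, and keep admitted items at their desired levels. Lemma 4 gives the rule for arbitrary sizes.

Prices and mixing weights are constants fixed in advance. All sweeps then run side by side during the interaction. They keep bookkeeping numbers, and only the rounded policy holds content in the active context.

## 4 Theoretical Analysis

We begin with what a given forecast order cannot achieve. Both lower bounds compare with a non-anticipating policy, so neither relies on hindsight.

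**Proposition 1 (Lower bound at every order).** *Let $d\ge0$, $H\ge2^{d+1}$ and $\alpha,\delta\in(0,1]$. There is a one-window instance with these parameters, $m=1$, additive utilities and at most one arrival per round, such that $\mathrm{OPT}>0$ and*

$$
\mathrm{OPT}_d\le 32(d+2)\,H^{-1/(d+1)}\,\mathrm{OPT}.
$$

**Proposition 2 (Complementary memories).** *For all integers $d\ge0$ and $b\ge1$, there is an instance with monotone utilities, $\alpha=1$, $H=2$ and $T=2b(d+1)+1$, such that $\mathrm{OPT}=1$ and $\mathrm{OPT}_d\le(d+1)2^{-b}$.*

Taking $b=\lceil2\log_2(d+2)\rceil$ shows that order $\Omega(T/\log T)$ can be necessary for a constant ratio. An upper bound in terms of $H$ therefore needs a restriction on utilities.

**Assumption 1 (Diminishing returns).** There is $\kappa\in[0,1]$ such that, for all $t$, all layers $e$ and all $a\le a'$,

$$
\Delta_eU_t(a)\ \ge\ \Delta_eU_t(a')\ \ge\ (1-\kappa)\,\Delta_eU_t(0).
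$$

The case $\kappa=0$ is the additive model of Zong et al. The case $\kappa=1$ allows every monotone submodular function of the levels. No concavity is required along the levels of a single item. Write $\Gamma_\kappa=\int_0^1e^{-\kappa s}ds$, so that $\Gamma_0=1$ and $\Gamma_1=1-1/e$.

**Theorem 1 (Guarantees against the optimal policy).** *Suppose Assumption 1 holds.*

*(a) For every $d\ge0$ and every $\delta\le1$,*

$$
\mathrm{OPT}_d\ \ge\ \frac{\mathrm{OPT}}{48e\,(2eH)^{1/(d+1)}} .
$$

*(b) If $\varepsilon\in(0,1/2]$, $\ \delta\le\varepsilon^2/(10\ln(1/\varepsilon))$ and $d+1\ge\varepsilon^{-2}\ln(eH/\varepsilon)$, then*

$$
\mathrm{OPT}_d\ \ge\ (\Gamma_\kappa-5\varepsilon)\,\mathrm{OPT}.
$$

*With suitable $\rho$ and $\beta$, MemSweep is feasible for (1) and attains these bounds as $\zeta\to0$.*

*(c) In the setting of (b), let sweep $k$ use bounded, nonnegative, adapted estimates $\hat f$ of (2), with error*

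$$
\mathcal E_k=\mathbb E\sum_{t,e}\int_\gamma^\rho|\hat f_{e,t}(q)-f_{e,t}(q)|\,\frac{dq}{q}.
$$

*Then MemSweep remains feasible, and its guarantee decreases by at most $(\max_k\mathcal E_k+\zeta T)/\varepsilon$.*

Proposition 1 and part (a) place the worst-case ratio $\mathrm{OPT}/\mathrm{OPT}_d$ under Assumption 1 between

$$
\frac{H^{1/(d+1)}}{32(d+2)}\qquad\text{and}\qquad48e\,(2eH)^{1/(d+1)}.
$$

The theorem needs no independence, stationarity, bound on utilities or regularity of prices. In part (c), each estimate is judged against the plans actually produced by earlier sweeps. This is why errors do not compound.

## 5 Simulation-Based Implementation

A *conditional simulator* takes any transcript prefix of positive probability and samples an independent continuation to the next refresh boundary. It can replace knowledge of the law.

**Theorem 2 (Simulation guarantee).** *Suppose Assumption 1 holds, $U_t\le1$, and each window has at most $n$ items. Let $\varepsilon$ and $\delta$ be as in Theorem 1(b), and let $\theta\in(0,1)$. There is a policy feasible for (1), with value at least $(\Gamma_\kappa-5\varepsilon)\mathrm{OPT}-\theta T$, that uses*

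$$
T\cdot\Big(\frac{nmL}{\alpha\varepsilon\theta}\Big)^{O(\varepsilon^{-2}\log(H/\varepsilon))}
$$

*simulator calls and utility evaluations, including calibration.*

For fixed $\varepsilon$ and $H$, this count is polynomial. For fixed $\varepsilon$ alone it is quasi-polynomial, since we may take $H\le n/\alpha$.

The constant $1-1/e$ cannot be improved within this query budget. A deterministic instance with utility only in its last round is submodular maximization under a cardinality constraint. There, exceeding $1-1/e$ by a constant requires exponentially many value queries (Nemhauser & Wolsey, 1978; Vondrák, 2013).

## 6 Conclusions

For exogenous interactions with diminishing returns, the overload $H$ governs how much forecasting irreversible allocation needs. Predicting relevance leaves a worst-case gap of order $\sqrt H$, and logarithmically many sweeps reduce it to a constant.

A factor $O(d+1)$ remains between our bounds. Consequently, we locate the order needed for a constant ratio only between $\Omega(\log H/\log\log H)$ and $O(\log H)$. Unlike MemPrice, the method needs the horizon, fixed footprints, and either the law or a simulator. It does not cover agents whose memory changes their future observations, and we have not evaluated it empirically.

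## Appendix A: Related Works

**Agent memory.** The objective (1) and the priced-knapsack template come from Zong et al. (2026). Kang et al. (2026) also treat retention as a multi-step optimization problem. They show that their formulation is NP-hard and learn policies for it.

**Planning under general correlations.** The general sampling methods of Kearns et al. (2002) and Swamy & Shmoys (2012) have cost exponential in the number of stages. Chen & Goldberg (2018) trade nesting depth for accuracy in optimal stopping.

Cetin et al. (2025) and Zhang & Jaillet (2025) evaluate first-order methods recursively along simulated paths, an idea we reuse in Theorem 2. They obtain additive error $\varepsilon T$ at a per-decision cost independent of $T$, assuming sparse columns and bounded per-stage Lipschitz constants, respectively. In memory allocation the corresponding parameters grow with $L$, because one decision affects the rest of the window.

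**Techniques.** Forecast order is a version of the rank of Hoover & Keisler (1984). Our lower bounds follow their theme that the timing of information separates ranks, and they resemble the round lower bounds of Kuhn et al. (2016). An exponent $1/(p+1)$ also occurs in $p$-pass set cover (Chakrabarti & Wirth, 2016).

A sweep is a sequence of entropic proximal steps, related to the packing method of Garg & Könemann (2007). The floor $\gamma$ is a tracking device from Herbster & Warmuth (2001). The average $z^k$ is continuous greedy (Calinescu et al., 2011), with the curvature factor analyzed by Vondrák (2010). The rounding is a monotone contention resolution argument (Chekuri et al., 2014), with admission control as for reusable resources (Feng et al., 2022).

## Appendix B: Proofs of Propositions 1 and 2

Both instances have the following form. There are finitely many independent variables. Each has an index in $\{0,\dots,d\}$ and two fixed rounds, *early* and *late*, and is revealed in one of them.

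- Variables of index $d$ are revealed early.
- The timing of a variable of index $j<d$ is determined by variables of index $j+1$ whose late rounds are no later than its early round.
- $\mathcal F_t$ records which variables have been revealed and their values.
- Footprints are deterministic, and $U_t$ depends only on variables of index $0$ whose late round is at most $t$.

Let $\widetilde{\mathcal F}$ be the filtration obtained by revealing the variables of index $d$ late instead.

**Lemma 1.** *Given $\mathcal F_t$, or given $\widetilde{\mathcal F}_t$, the unrevealed variables retain their prior product law. Moreover, $\mathcal G^d_t\subseteq\widetilde{\mathcal F}_t$.*

*Proof.* Whether a variable has been revealed is determined by revealed variables of higher index. Each atom therefore just fixes the values of a set of variables, which proves the first claim.

Let $\mathcal F^{(k)}_t$ record the revealed variables of index below $k$, together with the variables of index $k$ whose late round is at most $t$. Then $\mathcal G^0_t\subseteq\mathcal F^{(0)}_t$. Suppose $\mathcal G^k\subseteq\mathcal F^{(k)}$ for some $k<d$. Any $\mathcal G^k_T$-measurable $Z$ is then a function of the variables of index at most $k$. By the first claim, $\mathbb E[Z\mid\mathcal F_s]$ depends only on which of these have been revealed and on their values. It is thus $\mathcal F^{(k+1)}_s$-measurable. Induction gives $\mathcal G^d\subseteq\mathcal F^{(d)}=\widetilde{\mathcal F}$. ∎

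### Proof of Proposition 1

**The instance.** Put $M=\lfloor H^{1/(d+1)}\rfloor\ge2$. Choose a positive integer $c$ so large that

$$
\sigma:=\frac{\alpha M}{4(d+2)c}\le\min\{\delta,1/2\}.
$$

Let $n=2cM^d$ and $T=L=2n$. One item of footprint $\sigma B$ arrives in each of the first $n$ rounds. The overload condition holds because $n\sigma/\alpha\le M^{d+1}\le H$.

From its arrival, an item passes through stages $d,d-1,\dots,0$ and then one reward round. Stage $j$ lasts $cM^{d-j}$ rounds, so the whole sequence takes at most $n$ rounds.

Each item has its own independent bits $Z_0,\dots,Z_d$, each equal to one with probability $1/M$. Its utility is $Z_0$ in its reward round and zero otherwise. The bit $Z_j$ has index $j$. It is revealed in the first round of stage $j$ if $j=d$ or $Z_{j+1}=1$, and otherwise in the first round after stage $j$.

**Value of the benchmark.** Call an item *wanted* during stage $j$ if $Z_d=\dots=Z_j=1$, and in its reward round if all its bits equal one. This status is $\mathcal F$-adapted and is never regained once lost. The expected number of rounds in which an item is wanted is

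$$
\sum_{j=0}^d cM^{d-j}M^{-(d-j+1)}+M^{-(d+1)}\le\frac{(d+2)c}{M}.
$$

At most one item has any given age, so the expected wanted occupancy in each round is at most $\alpha/4$.

Admit an item if the wanted occupancy of earlier items is at most $1/2$, and keep it while it is wanted. This policy is feasible. Admission is independent of the item's own bits and has probability at least $1/2$ by Markov's inequality. Hence $\mathrm{OPT}\ge n/(2M^{d+1})$.

**Value at order $d$.** By Lemma 1, it suffices to bound feasible policies adapted to $\widetilde{\mathcal F}$ and a seed. Fix an item and set $Z_{d+1}=0$. Let $p_j$ be the probability that the policy holds the item in the last round of stage $j$.

The event $Z_0=1$ is the disjoint union, over $j=0,\dots,d$, of the events $\{Z_0=\dots=Z_j=1,\ Z_{j+1}=0\}$. When $Z_{j+1}=0$, none of $Z_0,\dots,Z_j$ has been revealed by the end of stage $j$. The item's expected reward is therefore at most

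$$
\sum_jp_jM^{-(j+1)}=\frac1{cM^{d+1}}\sum_jp_j\,cM^{d-j}.
$$

The last sum is at most the item's expected holding time. By the occupancy constraint, these holding times total at most $\alpha T/\sigma=8(d+2)cn/M$. Thus

$$
\mathrm{OPT}_d\le\frac{8(d+2)n}{M^{d+2}}\le\frac{16(d+2)}{M}\,\mathrm{OPT}.
$$

Finally, $M\ge H^{1/(d+1)}/2$. ∎

### Proof of Proposition 2

**The instance.** There is one window, $m=1$, and the stages are $d,\dots,0$. In stage $j$, $b$ pairs of items arrive, one item per round, each with footprint $(b+1)^j$. Set $B=\sum_jb(b+1)^j$, so the total raw size is $2B$.

Choosing one item from each pair of a stage spells a word in $\{0,1\}^b$. Sequences of words form a tree. Each internal node $u$ has an independent uniform word $\omega_u$, whose index is the stage in which a child of $u$ is chosen. Mark the root and every child of the form $(u,\omega_u)$. Reveal $\omega_u$ in the first round of its stage if $u$ is marked, and otherwise in the first round after that stage.

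Utility is zero until the final round. There it is one if the retained items include those spelling a marked leaf, and zero otherwise. Following marked nodes from the root gives $\mathrm{OPT}=1$.

**Value at order $d$.** Work in $\widetilde{\mathcal F}$, where the root behaves as an unmarked node. Suppose the policy earns the reward. At the end of stage $j$, the items it needs from stages $d,\dots,j$ leave free space

$$
\sum_{i<j}b(b+1)^i=(b+1)^j-1.
$$

No other item that has arrived fits in this space. Its memory at that time thus spells exactly a prefix of the winning leaf.

Somewhere the winning path moves from an unmarked node $u$ to a marked child. The policy then spelled $\omega_u$ before it was revealed. By Lemma 1, this has probability at most $2^{-b}$ in each stage. A union bound over the $d+1$ stages completes the proof. ∎

## Appendix C: Proof of Theorem 1

Write $\langle p,q\rangle=\mathbb E\sum_{t,e}p_{e,t}q_{e,t}$. Products and logarithms of plans are coordinatewise. Assumption 1 makes $\nabla F_t$ nonincreasing. Hence, for $u\le u'$ in $P_t$ and $s\in[0,1]$,

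$$
F_t(u')-F_t(u)\ge\nabla F_t(u')\cdot(u'-u),\qquad F_t(su)\ge sF_t(u). \tag{4}
$$

**Order and feasibility.** With exact forecasts, $x^k$ is $\mathcal G^k$-adapted. Indeed, by induction its inputs $x^{k-1}$ and $v^k$ are $\mathcal G^{k-1}$-adapted, so (2) is $\mathcal G^k_t$-measurable. Thus $z^K$ is a $\mathcal G^d$-adapted plan. With exact or estimated forecasts, calibration gives $G(z^K)\le\alpha T$. For the analysis only, we append a $K$-th calibrated sweep with exact forecasts.

**The comparator.** Fix an optimal policy $a^\star$. For $e=(i,j)$, put

$$
x^\star_{e,t}=(1-\beta)\,\mathbb P_{\rm seed}(a^\star_{i,t}\ge j)+\gamma .
$$

This is a convex combination of the policy's retention probabilities and the constant plan $1/H$. It is therefore a plan, with $x^\star\ge\gamma$ and $G(x^\star)\le\alpha T$.

**Lemma 2 (One sweep).** *A sweep with price $\lambda$ and forecast error $\mathcal E$ returns a plan with $\gamma\le x\le y$ and*

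$$
\langle vx^\star,\ln(y/x)\rangle\le\langle v,y-x\rangle+\lambda\big(\alpha T-G(x)\big)+\mathcal E .
$$

*Proof.* Let $\hat b$ denote the scores computed from the estimates, and let $b$ denote the exact scores with the same caps $c_t$. Each $\hat b_{e,t}$ is continuous, nonincreasing and zero above $c_{e,t}$.

For any $u\in P_t$ with $u\ge\gamma$, the point $\min\{u,c_t\}$ is feasible in (3) and has objective at least that of $u$. So $x_t$ maximizes the objective even without the constraint $u\le c_t$. The first-order condition in the direction of $x^\star_t$ gives

$$
\sum_e\big(\hat b_{e,t}(x_{e,t})-\lambda\sigma_e\big)(x^\star_{e,t}-x_{e,t})\le0 .
$$

Abbreviate $b_{e,t}(x_{e,t})$ to $b_{e,t}$. Since $|x^\star-x|\le1$, summing and taking expectations yields

$$
\langle b,x^\star\rangle\le\langle b,x\rangle+\lambda(\alpha T-G(x))+\mathcal E. \tag{5}
$$

Fix a layer $e$ arriving at round $r$, and a round $\tau\ge r$ in its window. For $r-1\le t\le\tau$, set $p_t=\min\{y_{e,\tau},x_{e,t}\}$. This sequence decreases from $y_{e,\tau}$ to $x_{e,\tau}$. Let $D_{e,t,\tau}=\ln(p_{t-1}/p_t)\ge0$.

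Since $y_{e,\tau}\le y_{e,t}$, we have $\min\{y_{e,\tau},c_{e,t}\}=p_{t-1}$. Integrating (2) therefore gives

$$
b_{e,t}=\mathbb E\Big[\sum_{\tau\ge t}v_{e,\tau}D_{e,t,\tau}\ \Big|\ \mathcal F_t\Big].
$$

The comparator is adapted and satisfies $x^\star_{e,t}\ge x^\star_{e,\tau}$. The tower property and telescoping in $t$ give

$$
\langle b,x^\star\rangle\ge\langle vx^\star,\ln(y/x)\rangle .
$$

If $D_{e,t,\tau}>0$, then $p_t=x_{e,t}$. So $x_{e,t}D_{e,t,\tau}\le p_{t-1}-p_t$ always holds. Telescoping again gives $\langle b,x\rangle\le\langle v,y-x\rangle$. Substitute both bounds into (5). ∎

**Weights for the comparator.** Write $F^k=F(z^k)$ and $O=(1-\beta)\mathrm{OPT}$. For a level vector $a$, let $a_{<i}$ and $a_{\le i}$ keep the indicated coordinates and set the others to zero. Let $\vee$ denote the coordinatewise maximum. For $e=(i,j)$, define

$$
W^k_{e,t}=(1-\beta)\,\mathbb E_{\xi,\rm seed}\Big[\mathbf 1\{a^\star_{i,t}\ge j\}\ \Delta_eU_t\big(X(z^k_t)\vee(a^\star_t)_{<i}\big)\Big],
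\qquad S_k=\langle W^k,1\rangle .
$$

**Lemma 3.** *We have $0\le W^k\le v^kx^\star$ and $W^{k+1}\le W^k$. Moreover,*

$$
(1-\beta)(\mathrm{OPT}-\kappa F^k)\le S_k\le O .
$$

*Proof.* The first two claims follow from diminishing returns and $z^{k+1}\ge z^k$. Replacing $X$ by $0$ can only increase the gains, which then telescope to $U_t(a^\star_t)$. This proves $S_k\le O$.

For the lower bound, fix a round and all randomness, and drop $t$. Let $\ell(a)$ be the sum over items of the utility of holding item $i$ alone at level $a_i$. Put $h=U-(1-\kappa)\ell$. By Assumption 1, $h$ is nondecreasing and $U\le\ell$, so $h\le\kappa U$.

With $Y=X\vee a^\star_{<i}$, monotonicity gives

$$
h(a^\star_i,Y_{-i})-h(0,Y_{-i})\ge h(X\vee a^\star_{\le i})-h(X\vee a^\star_{<i}).
$$

The gains in the definition of $W^k$ therefore sum to at least

$$
(1-\kappa)\ell(a^\star)+h(X\vee a^\star)-h(X)\ge U(a^\star)-\kappa U(X).
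$$

Take expectations and sum over rounds. ∎

**Combining the sweeps.** The left side of Lemma 2 is convex in $x$, and $\langle v,y-x\rangle$ is affine. So the inequality passes to a calibrated mixture $sx'+(1-s)x''$, with price term

$$
s\lambda'\big(\alpha T-G(x')\big)+(1-s)\lambda''\big(\alpha T-G(x'')\big)\le\zeta T. \tag{6}
$$

The bound holds because the mixture has occupancy $\alpha T$ and $\lambda''-\lambda'\le\zeta$. If calibration keeps $\lambda=0$, the price term is zero.

Let $r_k=\mathcal E_k+\zeta T$, $\ R=\sum_{k=1}^Kr_k$ and $V_k=\langle v^k,x^{k-1}\rangle$. Since $x^k\le\rho x^{k-1}$, Lemmas 2 and 3 give

$$
\big\langle W^k,\ln(\rho x^{k-1}/x^k)\big\rangle\le\rho V_k-\langle v^k,x^k\rangle+r_k. \tag{7}
$$

Sum (7) over $k=p,\dots,K$. The weights change between sweeps, but both changes have the favorable sign:

$$
\langle W^{k+1}-W^k,\ln x^k\rangle\ge0,\qquad\langle v^k,x^k\rangle\ge V_{k+1}\qquad(k<K).
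$$

Using also $\gamma\le x^k\le1$, we obtain

$$
\ln\rho\sum_{k=p}^KS_k-O\ln(1/\gamma)\le V_p+(\rho-1)\sum_{k=p}^KV_k+R. \tag{8}
$$

We next remove the term $V_p$. Any index with $V_k>O$ satisfies $(\rho-1)V_k\ge S_k\ln\rho$ on its own. Given a suffix of the indices, use this until the first index with $V_k\le O$, if there is one, and apply (8) from there. For every $p\ge1$, it follows that

$$
(\rho-1)\sum_{k=p}^KV_k\ge\ln\rho\sum_{k=p}^KS_k-O\ln(e/\gamma)-R .
$$

By (4), $V_k\le K(F^k-F^{k-1})$. Together with Lemma 3, this gives, for all $0\le p<K$,

$$
K(\rho-1)(F^K-F^p)\ge(1-\beta)\Big[\ln\rho\sum_{k=p+1}^K(\mathrm{OPT}-\kappa F^k)-\mathrm{OPT}\ln\frac e\gamma\Big]-R. \tag{9}
$$

**Large inflation.** For part (a), take $\beta=1/2$, $\rho=e(2eH)^{1/K}$ and $p=0$. Then $K\ln\rho-\ln(e/\gamma)=K$. Since $\kappa F^k\le F^K$, inequality (9) gives

$$
\mathrm{OPT}\le\big(2(\rho-1)+\ln\rho\big)F^K+2R/K\le3\rho F^K+2R/K. \tag{10}
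$$

**Small inflation.** For parts (b) and (c), take $\beta=\varepsilon$ and $\rho=1+\varepsilon$. Set

$$
\mu=\frac{(1-\varepsilon)\ln(1+\varepsilon)}{\varepsilon K}\in\Big[\frac{1-3\varepsilon/2}K,\ \frac1K\Big],
\qquad\Delta=\varepsilon\,\mathrm{OPT}+\frac R{\varepsilon K}.
$$

The condition on $K=d+1$ turns (9) into

$$
F^K-F^p\ge\mu\sum_{k=p+1}^K(\mathrm{OPT}-\kappa F^k)-\Delta .
$$

Define $\phi_0=0$ and $\phi_k-\phi_{k-1}=\mu(\mathrm{OPT}-\kappa\phi_k)$. Let $p$ be the last index with $F^p\ge\phi_p$, which exists because $F^0=0$. If $p<K$, then $F^k<\phi_k$ for all $k>p$, and the last display gives $F^K\ge\phi_K-\Delta$. This is also true if $p=K$.

Solving the recursion and comparing the sum with an integral,

$$
\phi_K=\mu\,\mathrm{OPT}\sum_{k=1}^K(1+\kappa\mu)^{-k}
\ge\mu\,\mathrm{OPT}\sum_{k=1}^Ke^{-\kappa k/K}
\ge\mu K\Big(\Gamma_\kappa-\frac1K\Big)\mathrm{OPT}.
$$

Since $1/K\le\varepsilon/2$, we conclude that

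$$
F^K\ge(\Gamma_\kappa-3\varepsilon)\,\mathrm{OPT}-\frac R{\varepsilon K}. \tag{11}
$$

**Lemma 4 (Rounding).** *Every plan $z$ yields a policy of the same order that respects the hard capacity, has expected total occupancy at most $G(z)$, and earns at least $F(z)/16$. Under the size condition of Theorem 1(b), step 3 of Algorithm 1 respects the hard capacity, has expected total occupancy at most $(1-\varepsilon)G(z)$, and earns at least $(1-\varepsilon)^2F(z)$.*

*Proof.* Condition on the interaction and the plan, leaving only the rounding randomness.

*Small items.* Desired levels never rise, so occupancy can increase only on admission. The admission test then ensures the hard capacity. The bound on expected occupancy holds because actual levels never exceed desired levels.

The tested occupancy is a sum of independent variables in $[0,\delta]$. It has mean at most $1-\varepsilon$ and variance at most $\delta$. Since $\delta\le\varepsilon/2$, Bernstein's inequality bounds the rejection probability by

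$$
\exp\Big(-\frac{(\varepsilon/2)^2}{2\delta(1+\varepsilon/6)}\Big)\le e^{-\varepsilon^2/(10\delta)}\le\varepsilon .
$$

Let $A_i$ indicate admission of item $i$, and let $X$ be the desired levels at round $t$. Diminishing returns gives

$$
U_t(a_t)\ge\sum_iA_i\big[U_t(X_{\le i})-U_t(X_{<i})\big].
$$

Given $\xi_i$, both factors of the $i$-th term are nondecreasing in the earlier items' numbers $\xi$. By Harris's inequality, nondecreasing functions of independent variables are nonnegatively correlated. Hence $\mathbb E_\xi U_t(a_t)\ge(1-\varepsilon)F_t((1-\varepsilon)z_t)$, and (4) gives the claimed value.

*Arbitrary sizes.* Use the desired levels $X=X(z_t/4)$. Admit an item if the desired occupancy of earlier items is at most $1/2$. By Markov's inequality, this has probability at least $1/2$.

Let $j_i$ be the highest level of item $i$ with footprint at most $B/2$. One fair coin, tossed at the start, selects which of the following levels all admitted items use:

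$$
X'_i=\min\{X_i,j_i\},\qquad X''_i=X_i\mathbf 1\{X_i>j_i\}.
$$

Both are nonincreasing in time. Both respect the capacity: the first adds at most $B/2$ on admission, and the second admits an item only when no earlier item is held.

Both are also monotone in $X_i$, so the correlation argument applies to each. Assumption 1 gives $U_t(X)\le U_t(X')+U_t(X'')$. The expected utility in round $t$ is thus at least $F_t(z_t/4)/4\ge F_t(z_t)/16$. ∎

**Conclusion of the proof.** Apply Lemma 4 to $z^K$. With exact forecasts, $R/K=\zeta T$. Letting $\zeta\to0$ in (10) and (11) proves (a) and (b). With estimated forecasts, $R/K\le\max_k\mathcal E_k+\zeta T$, and (11) proves (c). ∎

## Appendix D: Proof of Theorem 2

We may assume $H\le n/\alpha$. Take $\beta=\varepsilon$, $\rho=1+\varepsilon$ and $d=\lceil\varepsilon^{-2}\ln(eH/\varepsilon)\rceil$. Set

$$
\Lambda=\ln\frac\rho\gamma,\quad
\bar\lambda=\frac{2nmL\Lambda}\alpha,\quad
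\zeta=\frac{\varepsilon\theta}3,\quad
J=\Big\lceil\log_2\frac{\bar\lambda}\zeta\Big\rceil+2,\quad
N=\Big\lceil\Big(\frac{3\bar\lambda J}{\alpha\varepsilon\theta}\Big)^2\Big\rceil .
$$

**Estimating forecasts.** At round $t$ of sweep $k$, draw $N$ continuations of the window. On each, continue sweeps $1,\dots,k-1$ from their current states with fresh randomness. This produces future values of $x^{k-1}$ and $z^k$. Evaluate the sum in (2), replacing $v^k_{e,\tau}$ by the unbiased sample $\Delta_eU_\tau(X(z^k_\tau))\in[0,1]$, drawn with fresh $\xi$. Let $\hat f$ be the average of the $N$ results. The same estimate serves both prices in a calibrated mixture.

Enlarge $\mathcal F_t$ by the outcomes of all such draws made through round $t$. All sweeps and the comparator are adapted to this filtration, so Appendix C applies.

Given the transcript and the earlier sweeps through round $t$, the draws of sweeps $k,k+1,\dots$ carry no information about the future of either. The $N$ results are therefore conditionally independent, unbiased estimates of (2), with values in $[0,L]$. Hence

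$$
\mathcal E_k\le Tnm\Lambda L/\sqrt N\le\varepsilon\theta T/3 .
$$

**Estimating prices.** Every estimated score is at most $L\Lambda$. Comparing with $u\equiv\gamma$ in (3) shows that price $\bar\lambda$ gives $\sigma\cdot x_t\le\beta\alpha+\alpha/2\le\alpha$ on every path. Bisection on $[0,\bar\lambda]$ thus needs at most $J$ occupancy estimates per sweep.

Calibrate the sweeps in order before the interaction, using $N$ fresh simulated interactions for each estimate. Let $\eta_k$ be the sum of the absolute errors of the estimates for sweep $k$. Then $\mathbb E\eta_k\le JT/\sqrt N$.

Conditional on calibration, $G(x^k)\le\alpha T+\eta_k$, and the price term in (6) is at most $\zeta T+\bar\lambda\eta_k$. So (7) and (11) hold with

$$
r_k=\mathcal E_k+\zeta T+\bar\lambda\eta_k,\qquad \mathbb E r_k\le\varepsilon\theta T .
$$

Averaging (11) over calibration and applying Lemma 4 gives the stated value. The hard capacity always holds. Since $\mathbb E\eta_k\le\varepsilon\alpha T$, the expected total occupancy is at most $(1-\varepsilon)(1+\varepsilon)\alpha T\le\alpha T$.

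**Counting calls.** Let $C_k$ be the largest number of calls needed to run the first $k$ sweeps along one window. Then $C_0=0$ and

$$
C_k\le C_{k-1}+LN(1+C_{k-1}),
$$

so $1+C_d\le(1+LN)^d$. Calibration uses at most $dJN$ interactions, each with at most $T$ windows. Each continuation needs at most $2nmL$ utility evaluations. Since $N$ is polynomial in $nmL/(\alpha\varepsilon\theta)$, the claimed bound follows. ∎
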